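# Good Arm Identification Under Limited Independence: The Iterated Logarithm Becomes a Power of the Logarithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** In good arm identification (GAI), a learner decides which of $K$ Bernoulli arms have mean at least a given threshold, with error probability at most $\delta$. For i.i.d. rewards, the lil'HDoC algorithm classifies an arm with unknown gap $\Delta$ in $O(\Delta^{-2}\log(K\log(1/\Delta)/\delta))$ pulls. We determine how far this guarantee extends when the rewards of each arm are only $k$-wise independent. Up to constants, the outer logarithm must be replaced by $u\mapsto r(u^{1/r}-1)$, where $r=\lfloor k/2\rfloor$, and this replacement suffices. For fixed $k$, the factor $\log\log(1/\Delta)$ therefore becomes $(\log(1/\Delta))^{1/r}$. Every algorithm that is correct under $k$-wise independence pays this factor even on i.i.d. data. The proof constructs a single $k$-wise independent sequence that imitates biased i.i.d. coins at many scales.

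## 1 Introduction

In a pure-exploration bandit problem, a learner pulls arms until it can answer a question about their means with prescribed confidence. In GAI [2], the question is which means reach a threshold, and each good arm should be reported early. An arm is expensive when its gap $\Delta$, the distance from its mean to the threshold, is small.

Part of the expense comes from not knowing $\Delta$. For this, the HDoC algorithm [2] multiplies the basic cost $\Delta^{-2}$ by $\log(1/\Delta)$. Tsai, Tsai and Lin [1] reduced the factor to $\log\log(1/\Delta)$ with lil'HDoC. By Farrell's theorem [3], that order is optimal for a single arm.

This paper asks whether the result can be improved in its assumption instead. At a fixed sample size, Chernoff-type bounds need only limited independence [10, 11]. This is why samples can be selected by a $k$-wise independent hash function with a short seed. A sequential algorithm must also choose its sample size, using the same dependent data. We find the cost of that choice.

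The contributions are the following.

- We characterize all attainable per-arm sample complexities by one series condition. It is tight up to an absolute constant factor for every $k\ge2$, $K$, threshold and $\delta\le1/10$.
- We deduce that the rate of lil'HDoC is attainable for all gaps down to $\Delta$ exactly when $k=\Omega(\log(K/\delta)+\log\log(1/\Delta))$.
- For every $k$, we give a $k$-wise independent instance on which lil'HDoC outputs a bad arm with probability at least $1-3\delta$.
- We show that a second arm with a comparable gap can restore the iterated logarithm on i.i.d. data, with correctness under pairwise independence.

Section 2 discusses earlier work, and Sections 3 and 4 give the model and tools. Section 5 contains the algorithm and the lower bounds, Section 6 the two examples, and Section 7 the conclusion. Longer proofs are in the appendices.

## 2 Background

### 2.1 Good Arm Identification

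Kano et al. [2] introduced GAI. Theorems 1 and 3 of [1] state that lil'HDoC is correct and that it classifies an arm with gap $\Delta_i$ in $O(\Delta_i^{-2}\log(K\log(1/\Delta_i)/\delta))$ pulls. Each statement holds with probability $1-\delta$, and the count excludes an initial phase whose length does not depend on the gaps.

The closest lower bounds are Farrell's [3], its use for bandits in [4], and the refinement by Chen and Li [5], which applies to most gap scales. Recent work sharpens the instance dependence for best arm identification [6, 7] and for finding one good arm [8]. All of these assume i.i.d. rewards. Martingale confidence sequences [9] allow dependence, but they control conditional means given the whole past, which $k$-wise independence does not fix.

| Rewards of each arm | Optimal factor multiplying $\Delta_i^{-2}$, uniformly over $\Delta_i\ge\Delta$ |
|---|---|
| i.i.d. (attained in [1]) | $\log U$ |
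| $k$-wise independent (this paper) | $r(U^{1/r}-1)$, with $r=\lfloor k/2\rfloor$ |
| Pairwise independent (this paper) | $U$ |

*Table 1. Orders of growth for a fixed threshold, where $U=K\log(1/\Delta)/\delta$.*

### 2.2 Limited Independence

Tail bounds for $k$-wise independent sums appear in [10, 11], and tight moment bounds in [12]. Random walks with such increments are studied in [13, 14]. These results concern partial sums. They do not rule out an algorithm that inspects the whole sequence and stops early whenever it looks i.i.d.

Our lower bound uses the duality between $k$-wise independent laws and low-degree polynomials, as in [15]. The closest technique is that of O'Donnell and Zhao [16]. They combine this duality with hypercontractivity to repair a law whose low-degree Fourier coefficients have small $\ell_2$ norm. For even $k$, direct use of their bound on our mixture of biased coins reaches only the exponent $1/k$. The correct exponent $2/k$ comes from an $\ell_1$ inequality, Lemma 3.

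## 3 Problem Setting

Fix a threshold $\xi\in(0,1)$, an error rate $\delta\le1/10$ and an integer $k\ge2$. The $n$-th pull of arm $i$ reveals $X_{i,n}$. A *$k$-wise law with mean $\mu$* is a law of an infinite sequence in which any $k$ terms are independent Bernoulli$(\mu)$ variables. In a *$k$-wise instance*, arm $i$ has such a law with mean $\mu_i$, and different arms are independent. Every i.i.d. instance is a $k$-wise instance.

Arm $i$ is good if $\mu_i\ge\xi$ and bad otherwise. A possibly randomized algorithm classifies an arm by outputting it as good or discarding it as bad. It is *$(\delta,k)$-correct* if, on every $k$-wise instance, the probability that it ever misclassifies an arm is at most $\delta$.

Let $v=\min(\xi,1-\xi)$, which is within a factor two of the reward variance at the threshold. We measure gaps on the scales $g_s=v2^{-s}$, $s\ge1$. Let $P_s$ be the i.i.d. law with mean $\xi+g_s$.

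A *budget* is a sequence $n_s\in\{0,1,2,\dots\}\cup\{\infty\}$. An algorithm *meets* it if, whenever $n_s<\infty$ and an arm of a $k$-wise instance has law $P_s$, that arm is output within $n_s$ of its own pulls with probability at least $2/3$. The normalized budget is
$$x_s=n_sg_s^2/v=n_sv4^{-s}.$$
For fixed $K,\delta,\xi$, the guarantee of lil'HDoC has $x_s=O(\log(s+1))$.

## 4 Preliminary

| Symbol | Meaning |
|---|---|
| $r$ | $\lfloor k/2\rfloor$ |
| $\Delta_i$ | $\lvert\mu_i-\xi\rvert$ |
| $\hat\mu_{i,n}$ | Mean of the first $n$ rewards of arm $i$ |
| $\tau_1,\ \tau_{stop}$ | Total pulls until the first output, and until all arms are classified |
| $\psi_k(x)$ | $(1+x/r)^{-r}$, with $\psi_k(\infty)=0$ |
| $L_k(u)$ | $r(u^{1/r}-1)$, so that $\psi_k(L_k(u))=1/u$ |

*Table 2. Notation. Logarithms are natural.*

Note that $e^{-x}\le\psi_k(x)\le(r/x)^r$. We use two standard tools.

**Lemma 1** ([17, Theorem 9.22]). *If $f:\{-1,1\}^n\to\mathbb R$ has degree at most $d$, then $\|f\|_2\le e^d\|f\|_1$ under the uniform law.*

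**Lemma 2** (moment method, as in [10, 11]). *Let $\hat\mu$ be the mean of $n$ terms from a $k$-wise law with mean $\mu$. Let $0<g\le v/2$ and $x=ng^2/v$. For every integer $1\le j\le\min(r,x/6)$,*
$$\Pr\Big(|\hat\mu-\mu|\ge\tfrac12\max(g,|\mu-\xi|)\Big)\le(66j/x)^j.$$

*Proof.* Put $t=\frac12\max(g,|\mu-\xi|)$ and $V=v+2t$. Each reward has variance at most $V$. Since $t\ge g/2$, we have $nt^2/V\ge ng^2/(4(v+g))\ge x/6$.

The centered sum has the same $2j$-th moment as its fully independent version $Z$. From $e^u\le1+u+u^2$ on $[-1,1]$,
$$\mathbb Ee^{\lambda Z}\le e^{n\mu(1-\mu)\lambda^2}\qquad(|\lambda|\le1).\tag{1}$$
Take $\lambda=\sqrt{j/(nV)}\le t/V\le1$. Then
$$\mathbb EZ^{2j}\le(2j)!\,\lambda^{-2j}\,\mathbb E\cosh(\lambda Z)\le(4ejnV)^j.$$
Markov's inequality bounds the probability by $(4ejV/(nt^2))^j\le(24ej/x)^j$. ∎

## 5 Algorithm and Lower Bounds

The upper bound is attained by the familiar method of testing at checkpoints.

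> **Algorithm 1.** Input: a budget $(n_s)$.
> 1. Pull the unclassified arms in turn.
> 2. Whenever arm $i$ has been pulled exactly $n_s$ times for some $s$, output it if $\hat\mu_{i,n_s}\ge\xi+g_s/2$, and discard it if $\hat\mu_{i,n_s}\le\xi-g_s/2$.

### 5.1 Correctness

**Theorem 1.** *Suppose that $\sum_s\psi_k(x_s/360)\le\delta/K$. On every $k$-wise instance, with probability at least $1-\delta$, Algorithm 1 misclassifies no arm and, for every $s$ with $n_s<\infty$, classifies each arm with $\Delta_i\ge g_s$ within $n_s$ of its pulls.*

*Proof.* Fix $i$ and $s$ with $n_s<\infty$, and put $u=x_s/360$. Since $e^{-u}\le\psi_k(u)\le1/10$, we have $u\ge1$.

If $u\ge r$, the bound of Lemma 2 with $j=r$ is at most $(r/(2u))^r\le\psi_k(u)$. If $u<r$, the bound with $j=\lceil u\rceil\le2u$ is at most $(132/360)^j\le e^{-u}\le\psi_k(u)$. So with probability at least $1-\delta$,
$$|\hat\mu_{i,n_s}-\mu_i|<\tfrac12\max(g_s,\Delta_i)\quad\text{for all such }i,s.$$
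On this event, a bad arm has $\hat\mu_{i,n_s}<\xi+g_s/2$ and a good arm has $\hat\mu_{i,n_s}>\xi-g_s/2$, so no mistake occurs. If $\Delta_i\ge g_s$, then $|\hat\mu_{i,n_s}-\xi|>g_s/2$, so the arm is classified. ∎

### 5.2 Per-Arm Sample Complexity

Our main result is that the same series condition is necessary.

**Theorem 2 (Lower bound).** *There is an absolute constant $C$ such that every $(\delta,k)$-correct algorithm satisfies the following.*

*(a) If it meets the budget $(n_s)$, then $\sum_s\psi_k(Cx_s)\le\delta/K$.*

*(b) Fix i.i.d. laws for arms $2,\dots,K$. Suppose that whenever $n_s<\infty$ and arm 1 has law $P_s$, arm 1 is output within $n_s$ of its pulls with probability at least $2/3$. Then $\sum_s\psi_k(Cx_s)\le\delta$.*

*Proof.* See Appendix B. ∎

Part (b) assumes speed only on i.i.d. instances. The proof therefore needs a bad arm whose rewards are, with some probability, those of an i.i.d. good arm. These probabilities must add up over the scales. The next theorem provides this.

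**Theorem 3 (Imitation at many scales).** *Let $C_0=10^5$ and $0<\varepsilon<1$. Let $B$ be a finite nonempty set of positive integers and put $D=2^{\max B}$. For $b\in B$, let $R_b$ be the product law on $\{-1,1\}^D$ whose first $2^b$ coordinates have mean $\theta_b$ and whose other coordinates have mean zero. Suppose that $y_b\ge\max(r,2^b\theta_b^2)$ and*
$$0\le w_b\le\varepsilon^2\Big(\frac r{C_0y_b}\Big)^r,\qquad\sum_bw_b\le1-\varepsilon.$$
*Then some law $\nu$ of $2r$-wise independent fair signs satisfies $\nu\ge\sum_bw_bR_b$ pointwise.*

*Proof.* See Appendix A. ∎

The bound on an individual weight $w_b$ does not depend on the number of scales. This is what makes Theorem 2 match Theorem 1.

**Corollary 1.** *Consider the budgets met by $(\delta,k)$-correct algorithms.*

*(a) For every $S\ge1$, the least possible value of $\max_{s\le S}x_s$ is $\Theta(L_k(KS/\delta))$, with absolute constants.*

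*(b) For fixed $k,K,\delta$, a budget can be met up to a constant factor if and only if $\sum_sx_s^{-r}<\infty$.*

*Proof.* (a) Apply Theorem 1 with $n_s=\lceil360vg_s^{-2}L_k(KS/\delta)\rceil$ for $s\le S$ and $n_s=\infty$ otherwise. Conversely, Theorem 2(a) gives an $s\le S$ with $\psi_k(Cx_s)\le\delta/(KS)$.

(b) If the series converges, a large multiple of the budget satisfies Theorem 1, because $\psi_k(x)\le(r/x)^r$. The converse follows from Theorem 2(a) and $\psi_k(x)\sim(r/x)^r$ as $x\to\infty$. ∎

Covering all gaps down to $\Delta$ takes $S=\lceil\log_2(v/\Delta)\rceil$ scales, which gives Table 1. Moreover,
$$L_k(u)/\log u=(e^t-1)/t,\qquad t=(\log u)/r.$$
So the i.i.d. rate is attainable exactly when $k=\Omega(\log(KS/\delta))$.

Part (b) shows that HDoC's rate $x_s\asymp s$ is attainable at all scales exactly when $k\ge4$. No finite $k$ permits lil'HDoC's rate at all scales.

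### 5.3 First Arm and Total Sample Complexity

**Theorem 4.** *Fix means $\mu_2,\dots,\mu_K<\xi$, a $(\delta,k)$-correct algorithm and $S\ge2$. For at least half of the scales $s\le S$, on the i.i.d. instance with $\mu_1=\xi+g_s$,*
$$\Pr\big(\min(\tau_1,\tau_{stop})\ge m_s\big)\ge\frac15,\qquad m_s=\frac{v}{Cg_s^2}L_k\Big(\frac S{2\delta}\Big).$$

*Proof.* Let $n_s$ be the least $n$ such that arm 1 is output within $n$ of its pulls with probability at least $2/3$, or $\infty$ if there is none. By Theorem 2(b), at least half of the scales $s\le S$ have $\psi_k(Cx_s)\le2\delta/S$, that is, $n_s\ge m_s$.

At such a scale, with probability at least $1/3-\delta\ge1/5$, the algorithm makes no mistake and does not output arm 1 after fewer than $m_s$ pulls. Arm 1 is the only good arm, so on this event both times are at least $m_s$. ∎

For fixed $K$ and fixed other arms, the budget in Corollary 1(a) matches this bound up to a constant factor.

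## 6 Examples

### 6.1 An Instance on Which lil'HDoC Fails

When the series in Corollary 1(b) diverges, a bad arm can be accepted as often as a good one.

**Theorem 5.** *Let $k$ be even and fix i.i.d. laws for arms $2,\dots,K$. Suppose that, whenever $n_s<\infty$ and arm 1 has law $P_s$, an algorithm outputs arm 1 within $n_s$ of its pulls with probability at least $p$. Suppose also that $\sum_s(1+x_s)^{-k/2}=\infty$. Then for every $p'<p$ there is a $k$-wise law for arm 1, with mean below $\xi$, under which it is output with probability at least $p'$.*

*Proof.* See Appendix C. ∎

By the guarantees quoted in Section 2.1, lil'HDoC with $K\ge2$ satisfies the hypothesis for every even $k$, with $p=1-2\delta$. Hence, however large $k$ is, its error probability is at least $1-3\delta$ on some $k$-wise instance.

### 6.2 Two Comparable Gaps

In Theorem 4, only one arm approaches the threshold. The conclusion fails when two do.

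**Theorem 6.** *For $K=2$ there is a $(\delta,2)$-correct algorithm with the following property. For every $s$ and every i.i.d. instance with $\Delta_1,\Delta_2\in[g_s,2g_s]$, with probability at least $1-\delta$,*
$$\tau_{stop}=O\big(vg_s^{-2}(1/\delta+\log(s+1))\big).$$

*Proof.* See Appendix C. ∎

Each arm selects the scales at which the other is tested, as in cross-screening [18]. If arm 2 is instead a fixed bad arm, Theorem 4 forces the same algorithm to spend order $vg_s^{-2}S/\delta$ pulls at half of the scales $s\le S$. Moving an arm away from the threshold can thus raise the cost by a nearly logarithmic factor.

## 7 Conclusion

Under $k$-wise independence, the attainable per-arm guarantees for GAI are those with $\sum_s\psi_k(x_s)\le\delta/K$, up to a constant factor in the budget. The improvement from HDoC's rate to lil'HDoC's requires a degree of independence that grows like $\log\log(1/\Delta)$.

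Our constants are large, and the failure in Theorem 5 uses extremely small gaps. The hard law comes from linear programming, so we do not show that any particular hash family fails. We leave open the case of stationary rewards, and the optimal total cost for general configurations of several small gaps.

## Appendix A. Imitation at Many Scales

In this appendix, $\mathbb E$ is expectation under the uniform law on $\{-1,1\}^D$. Write $f=\sum_A\hat f(A)\chi_A$, where $\chi_A$ is the product of the coordinates in $A$. For a set $I$ of coordinates, define
$$\alpha(I)=\Big(\sum_{A\subseteq I,\ 1\le|A|\le r}\hat f(A)^2\Big)^{1/2},\qquad\beta(I)=\Big(\sum_{A\subseteq I,\ r<|A|\le2r}\hat f(A)^2\Big)^{1/2}.$$

The key fact is that, above half the degree, nonnegativity bounds the sum of these norms, and not just the sum of their squares. The proof uses a Riesz product, the classical device behind Sidon's theorem on lacunary series.

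**Lemma 3.** *Let $f\ge0$ have degree at most $2r$, with $\mathbb Ef=1$. For disjoint sets $I_1,\dots,I_m$,*
$$\sum_a\alpha(I_a)^2\le e^{4r},\qquad\sum_a\beta(I_a)\le e^{2r}.$$

*Proof.* The first bound follows from Parseval's identity and Lemma 1, since $\|f\|_1=1$.

For the second, omit the sets with $\beta(I_a)=0$ and put
$$u_a=\beta(I_a)^{-1}\sum_{A\subseteq I_a,\ r<|A|\le2r}\hat f(A)\chi_A.$$
Then $\|u_a\|_2=1$. For each polynomial $q$ of degree at most $2r$ in the coordinates $I_a$, Lemma 1 gives $|e^{-2r}\mathbb E[qu_a]|\le\|q\|_1$. By the Hahn–Banach theorem, there is a function $h_a$ of those coordinates such that
$$|h_a|\le1,\qquad\mathbb E[qh_a]=e^{-2r}\mathbb E[qu_a]\quad\text{for all such }q.$$

Taking $q=\chi_A$ shows that $\hat h_a(A)=0$ whenever $|A|\le r$. Taking $q$ to be the conditional expectation of $f$ given the coordinates $I_a$ shows that $\mathbb E[fh_a]=e^{-2r}\beta(I_a)$.

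Because the sets $I_a$ are disjoint, a product of two or more distinct $h_a$ has only Fourier terms of degree at least $2r+2$. It is therefore orthogonal to $f$. Consequently,
$$0\le\mathbb E\Big[f\prod_a(1-h_a)\Big]=1-e^{-2r}\sum_a\beta(I_a).\qquad∎$$

**Proof of Theorem 3.**

*Step 1: duality.* On polynomials of degree at most $2r$, define
$$\Lambda(f)=\mathbb Ef-\sum_bw_b\mathbb E_{R_b}f.$$
Suppose that $\Lambda(f)\ge0$ whenever $f\ge0$ on the cube. By Farkas' lemma, $\Lambda$ is then integration against a nonnegative measure $\nu'$. The measure $\nu=\nu'+\sum_bw_bR_b$ agrees with the uniform law on all these polynomials, so it is the required law.

We may normalize $\mathbb Ef=1$. Since $\sum_bw_b\le1-\varepsilon$, it remains to prove
$$\sum_bw_b\,|\mathbb E_{R_b}f-1|\le\varepsilon.\tag{2}$$

*Step 2: one scale.* We have
$$\mathbb E_{R_b}f-1=\sum_{\emptyset\ne A\subseteq\{1,\dots,2^b\}}\hat f(A)\theta_b^{|A|}.$$
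Group the sets $A$ by the integer $d\in\{0,\dots,b\}$ for which $2^{b-d-1}<\min A\le2^{b-d}$. Sets in group $d$ lie in the integer interval $I_{b,d}=(2^{b-d-1},2^b]$. The number of them with size $j$ is at most
$$2^{b-d}\binom{2^b}{j-1}\le\frac{2^{-d}2^{bj}}{(j-1)!}.$$

Put $z_b=y_b/r\ge1$. The sum of $\theta_b^{2|A|}$ over sets of size at most $J$ in group $d$ is therefore at most
$$2^{-d}\sum_{j=1}^J\frac{y_b^j}{(j-1)!}\le2^{-d}z_b^J\,re^r.$$
In each group, apply Cauchy–Schwarz separately to the sizes up to $r$ and to the sizes above $r$, with $J=r$ and $J=2r$ respectively. This gives
$$|\mathbb E_{R_b}f-1|\le\sqrt{re^r}\sum_{d=0}^b2^{-d/2}\big(z_b^{r/2}\alpha(I_{b,d})+z_b^r\beta(I_{b,d})\big).\tag{3}$$

*Step 3: summing the scales.* Fix $d$, and let $b$ range over the elements of $B$ with $b\ge d$. The intervals $I_{b,d}$ with $b$ in one residue class modulo $d+1$ are disjoint. By Lemma 3,
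$$\sum_b\alpha(I_{b,d})^2\le(d+1)e^{4r},\qquad\sum_b\beta(I_{b,d})\le(d+1)e^{2r}.$$

Let $\gamma=\varepsilon^2C_0^{-r}\le1$. The hypotheses give $w_bz_b^r\le\gamma$, and hence $\sum_bw_b^2z_b^r\le\gamma$. Using Cauchy–Schwarz for the first sum,
$$\sum_bw_bz_b^{r/2}\alpha(I_{b,d})\le\sqrt{\gamma(d+1)}\,e^{2r},\qquad\sum_bw_bz_b^r\beta(I_{b,d})\le\gamma(d+1)e^{2r}.$$

Both bounds are at most $\sqrt\gamma\,(d+1)e^{2r}$, and $\sum_{d\ge0}(d+1)2^{-d/2}<12$. By (3), the left side of (2) is at most $24\sqrt{\gamma re^{5r}}$. This is at most $\varepsilon$, because $576re^{5r}\le(576e^5)^r\le C_0^r$. ∎

## Appendix B. Per-Arm Sample Complexity

A *test* is a stopping time $T$, possibly infinite, for one reward sequence. It may use independent auxiliary randomness. Stopping means declaring the arm good.

Fix a finite nonempty set $F$ of scales with finite budgets, and let $N=\max_{s\in F}n_s$. A test has *power $p$* if $P_s(T\le n_s)\ge p$ for all $s\in F$. Let $P_*$ be the i.i.d. law with mean $\xi$.

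**Lemma 4.** *Let $0<\varepsilon<p\le1$. There is a $2r$-wise law $Q$ with mean $\xi$ such that every test of power $p$ satisfies*
$$Q(T\le N)\ge(p-\varepsilon)\min\Big\{1-\varepsilon,\ \frac34\varepsilon^2\sum_{s\in F:\,x_s\ge r}\psi_k(4C_0x_s/\varepsilon)\Big\}.$$
*There is also a $(2r+1)$-wise law with mean $\xi$ for which half this bound holds.*

*Proof.* Assume that the sum is nonempty, since otherwise $P_*$ works.

*From signs to rewards.* Given signs $Y_1,Y_2,\dots$, draw independent Bernoulli$(2v)$ variables $M_n$, and put $J_n=M_1+\dots+M_n$. Define
$$X_n=\begin{cases}(1+Y_{J_n})/2,&M_n=1,\\ \mathbf 1\{\xi>1/2\},&M_n=0.\end{cases}$$
If the signs are i.i.d. with mean $\theta$, the rewards are i.i.d. with mean $\xi+v\theta$. Given $(M_n)$, any $j$ rewards depend on at most $j$ signs. So $j$-wise independent fair signs give a $j$-wise law with mean $\xi$.

*Choice of weights.* For $s\in F$ with $x_s\ge r$, let $b(s)$ be the least integer with $2^{b(s)}\ge2vn_s/\varepsilon$. Since $vn_s=4^sx_s$,
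$$r\le2^{b(s)}4^{-s}\le4x_s/\varepsilon.\tag{4}$$
For each value $b$ that occurs, keep only the largest $s$ with $b(s)=b$. Set $\theta_b=2^{-s}$ and $y_b=2^b4^{-s}$.

Among the scales sharing a value $b$, the kept one contributes at least $3/4$ of the sum of $(2^b4^{-s})^{-r}$, by comparison with a geometric series. With (4), this gives
$$\sum_b\varepsilon^2\Big(\frac r{C_0y_b}\Big)^r\ge\frac34\varepsilon^2\sum_{s\in F:\,x_s\ge r}\psi_k(4C_0x_s/\varepsilon).$$
We can therefore choose weights allowed by Theorem 3 whose sum is the minimum in the statement. Extend the resulting signs by independent fair signs, and let $Q$ be the law of the rewards.

*The test.* Suppose that the signs come from the component $R_b$, and let $s$ be its kept scale. The rewards can be coupled with a sequence of law $P_s$ so that the first $n_s$ terms agree whenever $J_{n_s}\le2^b$. By Markov's inequality, this fails with probability at most $2vn_s/2^b\le\varepsilon$. So the test stops by time $n_s$ with probability at least $p-\varepsilon$. Summing with the weights $w_b$ proves the first claim.

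For the second claim, multiply the whole sign sequence by one independent fair sign. Products of an odd number of signs now have mean zero, and even products are unchanged. The new law is $(2r+1)$-wise independent and dominates half the old one. ∎

Scales with $x_s<r$ need no dependence. The next lemma is a form of the argument of Farrell [3] and Chen and Li [5].

**Lemma 5.** *Suppose that a test has power $1/2$ and that $a=P_*(T\le N)\le1/8$. Then $x_s\ge1/3$ for all $s\in F$, and $\sum_{s\in F}e^{-3x_s}\le1700a$.*

*Proof.* Under $P_*$, the likelihood ratio of $P_s$ on $n$ rewards has second moment
$$\Big(1+\frac{g_s^2}{\xi(1-\xi)}\Big)^n\le\exp(2nv4^{-s}).$$
So every event $E$ determined by these rewards and the auxiliary randomness satisfies
$$P_s(E)\le\sqrt{P_*(E)}\,\exp(nv4^{-s}).\tag{5}$$
Taking $E=\{T\le n_s\}$ gives $e^{x_s}\ge\sqrt2$, and hence $x_s\ge1/3$.

Let $q_j=P_*(4^{j-1}<vT\le4^j,\ T\le N)$, so that $\sum_jq_j\le a$. Split $\{T\le n_s\}$ into the part with $vT\le4^{s-1}$ and the parts with $4^{s+d-1}<vT\le4^{s+d}$, $d\ge0$. Part $d$ is empty unless $4^d<4x_s$. By (5),
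$$\frac12\le e^{1/4}\sqrt a+e^{x_s}\sum_{d\ge0:\,4^d<4x_s}\sqrt{q_{s+d}}.$$
The first term is less than $1/2-1/25$. Also $\sum_{d\ge0:\,4^d<4x_s}4^d\le16x_s/3\le2e^{x_s}$. Cauchy–Schwarz now gives
$$\frac1{625}\le2e^{3x_s}\sum_{d\ge0}4^{-d}q_{s+d}.$$
Dividing by $e^{3x_s}$ and summing over $s$ yields $\sum_se^{-3x_s}\le1250\cdot\frac43a\le1700a$. ∎

An arm with mean exactly $\xi$ is good, so we lower the mean slightly. Given a $k$-wise law $Q$ with mean $\xi$, obtain $Q^\eta$ by independently replacing each reward by zero with probability $\eta>0$. This is a $k$-wise law with mean $(1-\eta)\xi<\xi$. Considering the event that none of the first $N$ rewards is replaced, we get, for every test,
$$Q^\eta(T\le N)\ge(1-\eta)^NQ(T\le N).\tag{6}$$

**Lemma 6.** *Assume the hypothesis of Theorem 2(a) and put $\delta'=\delta/K$, or that of Theorem 2(b) and put $\delta'=\delta$. For every $k$-wise law $Q$ with mean $\xi$, some test of power $1/2$ has $Q(T\le N)\le\frac54\delta'\le\frac18$.*

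*Proof.* Choose $\eta>0$ with $(1-\eta)^N\ge4/5$. By (6), it suffices to find a test of power $1/2$ with $Q^\eta(T<\infty)\le\delta'$.

In case (b), feed the given sequence to arm 1 and simulate the other arms. Let $T$ be the number of pulls of arm 1 when it is output, or $\infty$ if it never is. The hypothesis gives the power, and correctness gives the error bound.

In case (a), feed the sequence to arm $i$ and simulate the other arms independently from $Q^\eta$. If arm $i$ is the first arm output, with ties broken by index, let $T_i$ be its number of pulls at that moment. Otherwise let $T_i=\infty$. Under $P_s$, all the other arms are bad, so $T_i$ has power $2/3-\delta\ge1/2$.

When all $K$ arms have law $Q^\eta$, the events "arm $i$ is output first" are disjoint, and each is a mistake. So some $i$ has $Q^\eta(T_i<\infty)\le\delta/K$. ∎

**Proof of Theorem 2.** Put $C_1=32C_0$ and $a_0=\frac54\delta'\le\frac18$.

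First apply Lemma 6 to $P_*$, and then Lemma 5. We obtain $x_s\ge1/3$ on $F$ and $\sum_{s\in F}e^{-3x_s}\le1700a_0$. For $x<r$, concavity of the logarithm gives $\psi_k(C_1x)\le(1+C_1)^{-x}\le e^{-3x}$. Hence
$$\sum_{s\in F:\,x_s<r}\psi_k(C_1x_s)\le1700a_0.$$

Next take the $(2r+1)$-wise law from Lemma 4 with $p=1/2$ and $\varepsilon=1/8$. It is a $k$-wise law and does not depend on the test. Lemma 6 therefore gives
$$a_0\ge\frac3{16}\min\Big\{\frac78,\ \frac3{256}\sum_{s\in F:\,x_s\ge r}\psi_k(C_1x_s)\Big\}.$$
Since $\frac3{16}\cdot\frac78>\frac18$, the minimum is its second entry, and the sum is at most $456a_0$. Adding the two ranges,
$$\sum_{s\in F}\psi_k(C_1x_s)\le2700\,\delta'.$$

Finally, for $u,M\ge1$, Bernoulli's inequality and $ru/(r+u)\ge1/2$ give
$$\frac{\psi_k(Mu)}{\psi_k(u)}=\Big(1+\frac{(M-1)u}{r+u}\Big)^{-r}\le\frac2{M+1}.$$
Take $u=C_1x_s\ge1$, $M=5400$ and $C=MC_1$. Then $\sum_{s\in F}\psi_k(Cx_s)\le\delta'$. As $F$ was arbitrary, the theorem follows. ∎

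## Appendix C. Examples

**Proof of Theorem 5.** Add $\lceil r4^s/v\rceil$ to each $n_s$. This increases $x_s$ by between $r$ and $r+1$. Both hypotheses still hold, and now $x_s\ge r$.

Fix $0<\varepsilon<p$. Since $\psi_k(Mx)\ge M^{-r}(1+x)^{-r}$ for $M\ge1$, the series $\sum_s\psi_k(4C_0x_s/\varepsilon)$ diverges. Choose $F$ so large that the minimum in Lemma 4 equals $1-\varepsilon$.

Apply that lemma to the test that simulates the algorithm and stops when arm 1 is output. By (6), a bad arm with law $Q^\eta$ is output with probability at least
$$(1-\eta)^N(p-\varepsilon)(1-\varepsilon).$$
Choosing first $\varepsilon$ and then $\eta$ small makes this at least $p'$. ∎

**Proof of Theorem 6.** Pull the two arms alternately, with checkpoints
$$n_j=\big\lceil1320\,vg_j^{-2}\big(1/\delta+\log(j+1)\big)\big\rceil.$$
Let $H_i$ be the first $j$ with $|\hat\mu_{i,n_j}-\xi|\ge g_j/2$. The sign of $\hat\mu_{i,n_j}-\xi$ at that checkpoint gives a provisional verdict on arm $i$. If both $H_i$ have been observed and $|H_1-H_2|\le2$, accept both verdicts and stop.

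To handle other instances, also run the tests of Algorithm 1 on the same rewards, with a budget that is finite at every scale and satisfies Theorem 1 at error rate $\delta/2$. If those tests classify both arms first, accept their verdicts instead.

*Correctness.* By Lemma 2 with exponent one, the rule at any fixed checkpoint $j$ gives a wrong verdict on arm 1 with probability at most $66/x_j\le\delta/20$. The variable $H_2$ is a function of the reward sequence of arm 2, so it is independent of arm 1. Given $H_2$, at most five checkpoints of arm 1 can lead to acceptance. Thus a wrong provisional verdict on arm 1 is accepted with probability at most $\delta/4$. The same holds for arm 2. Adding $\delta/2$ for Algorithm 1 gives a total of at most $\delta$.

*Sample complexity.* On the stated i.i.d. instance, each reward has variance at most $v+2g_s\le2v$. The Chernoff bound from (1), with $\lambda=g_j/(16v)$, gives
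$$\Pr\big(|\hat\mu_{i,n_j}-\mu_i|\ge g_j/4\big)\le2e^{-x_j/128}\le2e^{-10/\delta}(j+1)^{-10}.$$
These bounds sum to less than $\delta$ over all $i$ and $j$.

Suppose that none of these deviations occurs. For $j\le s-3$ we have $\Delta_i\le g_j/4$, so checkpoint $j$ gives no verdict. At $j=s$ we have $|\hat\mu_{i,n_s}-\xi|>3g_s/4$. Hence $H_1,H_2\in\{s-2,s-1,s\}$, and the algorithm stops within $2n_s$ pulls. ∎
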